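# Assignment Dependent Bounds for Single-Semiring FAQs of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much communication a Functional Aggregate Query (FAQ) needs under a *given* assignment of its relations to the nodes of a network. Langberg, Li, Mani Jayaraman and Rudra [PODS 2019] proved tight bounds for worst-case assignments, constant degeneracy and restricted free variables. We treat every assignment, every set of free variables, and every connected query of constant arity $r$ over one commutative semiring, whether cyclic or not. We assume that the bound $N$ on relation size is at least a polynomial in the number of relations, of degree depending on $r$, and that each domain has at least $N$ values. We show that our bounds fail without such a polynomial threshold.

For two players, $O(\tau N)$ words suffice and $\Omega(\tau N)$ bits are necessary, even with randomization. Here $\tau$ is a minimum cut in a decomposition of the query, and is computable in polynomial time. On a tree network, one protocol is optimal up to the word length on all links at once. On an arbitrary $n$-node network, we determine the number of rounds up to the word length when there are $O(1)$ players and $N\ge n^2$. For any number of players, we determine the amortized number of rounds up to a further factor $O(\log n)$.

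The lower bounds rest on a lemma about undirected graphs: one can choose fewer than $6^r$ paths from $s$ to $t$ so that every non-separating clique of at most $r$ other vertices misses one of them.

## 1 Introduction

We study FAQs [1] over a single semiring in the network model of Chattopadhyay et al. [4, 5]. A query consists of a multi-hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ with $k$ hyperedges of size at most $r$, and a set $\mathcal F\subseteq\mathcal V$ of free variables. Each hyperedge $e$ carries a function $f_e$, called a *relation*, with values in a commutative semiring $\mathbb D$ and at most $N$ non-zero entries. The output is

$$\phi(x_{\mathcal F})=\sum_{x_{\mathcal V\setminus\mathcal F}}\ \prod_{e\in\mathcal E}f_e(x_e).$$

Special cases include joins, marginals of graphical models, and Boolean Conjunctive Queries (BCQs), for which $\mathbb D$ is Boolean and $\mathcal F=\emptyset$. Each relation is stored at a node of a network $G$, and one designated node must learn $\phi$.

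### 1.1 Why fix the assignment?

Langberg et al. [13] give a protocol that uses semijoins on the acyclic part of the query and ships the cyclic core to one player. Their main lower bounds show that, for constant degeneracy and arity, this protocol is nearly optimal for *some* assignment of relations to players.

A system, however, has one particular assignment, for which that protocol can be wasteful by a factor of order $k$ (Example 2.2). Among the open problems in [13] are finding optimal assignments, allowing free variables outside the core, and removing the dependence on degeneracy. For the last of these, the two-player clique query is singled out as the obstacle.

We ask how far the bounds of [13] can be improved for each individual assignment.

### 1.2 Summary of Our Contributions

We associate with each cut $S$ of the network an integer $\tau(S)$ (Definition 2.6). Let $\delta(S)$ be the set of links leaving $S$, and let $\Phi=\max_S\tau(S)/|\delta(S)|$. Write $n$ for the number of nodes, $p$ for the number of players, and $w$ for the word length. For BCQs with constant arity and domains of size $\mathrm{poly}(N)$, we have $w=O(\log N)$.

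| Setting | Measure | Upper bound | Lower bound | Ref |
|---|---|---|---|---|
| Two players | bits | $2\tau Nw$ | $\Omega(\tau N/2^r)$ | Thm 4.1 |
| Two players, $\mathbb D=\mathbb F_{2^b}$, $w=O(b)$ | bits | $O(\tau Nb)$ | $\Omega(\tau Nb/2^r)$ | Thm 4.1 |
| Tree network | bits on each link | $2\tau(S)Nw$ | $\Omega(\tau(S)N/2^r)$ | Thm 5.1 |
| Any network, $N\ge n^2$ | rounds | $O(p\,\Phi N)$ | $\Omega(\Phi N/(2^rw))$ | Thm 5.2 |
| Any network | amortized rounds | $O(\Phi N\log n)$ | $\Omega(\Phi N/(2^rw))$ | Thm 5.2 |

*Table 1. All rows hold for every connected query, every $\mathcal F$ and every assignment. The lower bounds assume domains of size at least $N$, and $N\ge 2^rk^{c_r}$, where $c_2=19$ and $c_r<6^r$. Hidden constants are absolute.*

**Upper Bounds.** Our protocols are deterministic semijoin programs, which we call *plans*. A plan splits the query along separators that lie inside a hyperedge, and evaluates each piece at one node. For constant $p$ and $r$, we can also find a near-optimal assignment with prescribed storage loads in polynomial time (Corollary 5.5).

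**Lower Bounds.** Our main contribution is that no protocol does much better than a plan. Across any cut $S$, the query is as hard as an inner product of length $\Omega(\tau(S)N/2^r)$. Thus a small separator that does not lie inside a hyperedge gives no saving. As one special case, the clique query on $\ell$ variables needs $\Omega(\ell^2N)$ bits under every balanced two-player assignment, once $N\ge\ell^{38}$. The bound given in [13] is $\Omega(\ell N)$.

Our results do not subsume those of [13]. We need $N$ to be polynomially large in $k$, we lose $2^r$ rather than a polynomial in $r$, and we do not treat mixed aggregates. The first restriction cannot be dropped (Proposition 4.6).

## 2 Our Model and Detailed Overview of Our Results

### 2.1 Our Model

**Model 2.1.** The hypergraph $\mathcal H$ is connected, its hyperedges are nonempty, and each variable lies in a hyperedge. Each domain has between $N$ and $D$ values. The semiring is finite and has $0\ne1$. A *word* has $w=r\lceil\log_2D\rceil+\lceil\log_2|\mathbb D|\rceil$ bits.

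The network $G=(V,E)$ is a connected simple graph on $n$ nodes. An *assignment* places each relation at one node. The nodes that hold relations form the set $K$ of *players*, with $p=|K|\ge2$. A player $o\in K$ must output $\phi$ with probability at least $2/3$.

Everything except the contents of the relations is public, including the random coins. Local computation is free. In one round, each link carries up to one word in each direction.

When we count the *traffic* on a link, in bits, we require a schedule that is independent of the inputs and coins, so that silence conveys nothing. Any $R$-round protocol can be padded to have such a schedule, with traffic $O(Rw)$ on every link.

For an infinite semiring, our upper bounds hold if each element counts as one word. Our general lower bounds use only the values $0$ and $1$.

### 2.2 Arity Two Examples

Let Alice hold $k_A$ relations, and let Bob, who produces the output, hold $k_B$.

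**Example 2.2.** Let $\mathcal H$ be a ladder and $\mathcal F=\emptyset$. Alice holds all edges to the left of some rung, and Bob holds the rest. Bob sends the $N$ tuples of that rung, and Alice returns one value for each tuple. This costs $O(N)$ words, although the whole query is its own cyclic core.

**Example 2.3.** Now delete the inner rungs, leaving a cycle. The players still share only two variables, but the cost rises to $\Omega(\min(k_A,k_B)N)$ bits for large $N$.

To see why, pair the $i$th edge of Alice with the $i$th edge of Bob. These two edges cut the cycle into two arcs. For $z_1,z_2\in[\sqrt N]$, give the value $(i,z_1)$ to all variables on one arc, and $(i,z_2)$ to all variables on the other. The two paired edges see $N$ different tuples, so each can store $N$ input bits. Every other edge sees only $\sqrt N$ tuples with index $i$.

Summed over all $i$, each relation has at most $N+k\sqrt N$ tuples, which is $O(N)$ if $N\ge k^2$. We have embedded a set disjointness instance of length $\min(k_A,k_B)N$.

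Splitting the data into two coordinates is the cycle gadget of [13], where each cycle carries one instance of length $N$. Here many instances share one cycle. To do the same in a general query, we must replace the two arcs by a bounded number of paths, chosen so that almost every hyperedge misses one of them. Lemma 4.4 supplies these paths.

### 2.3 Notion of Cut

Two variables are *adjacent* if they share a hyperedge. Paths, components and induced subgraphs of $\mathcal H$ refer to this graph. We write $\partial C$ for the set of neighbours of $C$ outside $C$. A *face* is a nonempty subset of a hyperedge, so every face is a clique.

If $\mathcal F\neq\emptyset$, let $U=\mathcal F$. Otherwise, fix a relation $e_o$ held by $o$, and let $U=e_o$.

**Construction 2.4 (Atoms).**

1. Start with $W=\mathcal V$. While, for some face $X$, a component of $\mathcal H[W]-X$ is disjoint from $U$, delete that component from $W$. Set $A_0=W_0=W$.
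2. For $i=1,2,\dots$, as long as $W_{i-1}\ne\mathcal V$, choose a component $C$ of $\mathcal H-W_{i-1}$. Put $\partial_i=\partial C$ and $A=C\cup\partial_i$. While $\mathcal H[A]-X$ has at least two components for some face $X$, delete from $A$ one that is disjoint from $\partial_i$. Set $A_i=A$ and $W_i=W_{i-1}\cup A_i$.

The sets $A_i$ are the *atoms*. The choices made in the construction are arbitrary.

**Definition 2.5 (The tree $\mathcal T$).** The nodes of $\mathcal T$ are the atoms, the faces and the relations. Nodes of different types are distinct even if they have the same variables. The root is $A_0$.

- A face is a child of the first atom containing it.
- An atom $A_i$ with $i\ge1$ is a child of the face $\partial_i$.
- A relation is a child of the face that has the same variables.

We call atoms and relations *objects*. The *net* of a face is the set of objects adjacent to it in $\mathcal T$. Each relation is *pinned* at its player, and $A_0$ is pinned at $o$. The other atoms are not pinned.

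**Definition 2.6.** Let $S$ be a set of nodes with $o\notin S$. A set $J$ of objects is *feasible for $S$* if its pinned objects are exactly those pinned in $S$. Let $\kappa(J)$ be the number of nets that contain both an object in $J$ and an object outside $J$. Define
$$\tau(S)=\min\{\kappa(J): J\text{ is feasible for }S\}.$$

This is a minimum cut problem, and its value depends only on $S\cap K$. Taking $J$ to consist of relations alone shows that $\tau(S)\le k$. The maximum defining $\Phi$ is over nonempty $S\subseteq V\setminus\{o\}$. For two players, we write $\tau=\tau(\{\text{Alice}\})$.

**Example 2.7.** Let $\mathcal H$ be a cycle or a 3-connected simple graph, with $\mathcal F=\emptyset$. No face disconnects $\mathcal H$, so the atoms are $A_0=e_o$ and $A_1=\mathcal V$. Hence $\tau=\min(k_A,k_B)$ for every assignment.

If instead $\mathcal H$ is a path whose two endpoints are free, then $A_0=\mathcal V$ and $\tau=k_A$.

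## 3 Preliminaries and Notation

**Lemma 3.1.** Construction 2.4 and Definition 2.5 are well defined, take polynomial time for fixed $r$, and give a tree with these properties.

- (a) The nodes containing any variable $v$ form a subtree. Its top is the first atom containing $v$.
- (b) For every $i\ge1$ and every face $X$, the graph $\mathcal H[A_i]-X$ has at most one component.
- (c) For every face $X$, each component of $\mathcal H[A_0]-X$ meets $U$.

*Proof.* Call a nonempty set $W$ *closed* if $\partial C$ is a face for every component $C$ of $\mathcal H-W$. We use the following observation.

(∗) Let $W$ be closed and $Y\subsetneq W$. Suppose that all neighbours of $Y$ in $W\setminus Y$ lie in a face $X$. Then every component $C'$ of $\mathcal H-(W\setminus Y)$ that meets $Y$ has $\partial C'\subseteq X$, and $W\setminus Y$ is closed.

To prove (∗), let $u\in\partial C'$ be adjacent to $v\in C'$. If $v\in Y$, then $u\in X$. Otherwise, $v$ lies in a component $C''$ of $\mathcal H-W$ that has a neighbour $y\in Y$. The clique $\partial C''$ contains both $u$ and $y$, so again $u\in X$. The components that miss $Y$ are components of $\mathcal H-W$. This proves (∗).

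By (∗), the set $W$ stays closed in Step 1. In Step 2, $\partial_i$ is therefore a face. Being a clique, it meets at most one component of $\mathcal H[A]-X$, so a component $Y$ to delete exists. The set $W_{i-1}\cup A$ is initially closed. Since $Y\subseteq C$, all neighbours of $Y$ in $W_{i-1}\cup A$ lie in $A$, and (∗) keeps this set closed.

The set $A$ never shrinks to $\partial_i$. If deleting $Y$ had this effect, then (∗) applied to the component $C$ would give $\partial_i\subseteq X$. But then $Y$ would have been the only component of $\mathcal H[A]-X$. Thus the sets $W_i$ grow strictly. There are fewer than $2^rk$ faces, which gives the running time. Properties (b) and (c) are the stopping conditions.

Let $X$ be a face, and let $i$ be least with $X\subseteq W_i$. If $i\ge1$, then $X$ meets the component $C$ chosen at stage $i$. Hence $X\subseteq(C\cup\partial_i)\cap W_i=A_i$. So every face has a parent. Since $\partial_i\subseteq W_{i-1}$, the parent of $\partial_i$ precedes $A_i$, and $\mathcal T$ is a tree.

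Finally, $A_i\cap W_{i-1}=\partial_i$. So every node containing $v$, except the first such atom, has a parent containing $v$. This proves (a). ∎

We use three known results.

**Theorem 3.2 ([12, 18]; [6]).** Alice and Bob hold $\alpha,\beta\in\{0,1\}^\ell$. With public coins and error $1/3$, deciding whether some coordinate has $\alpha_i=\beta_i=1$ needs $\Omega(\ell)$ bits, even if at most one coordinate does. Computing $\sum_i\alpha_i\beta_i\bmod2$ on unrestricted inputs also needs $\Omega(\ell)$ bits.

**Theorem 3.3 ([7], with Steiner points removed by [9]).** For every metric $d$ on $n\ge2$ points, there is a random tree $T$ on the same points, in which each edge $uv$ has length $d(u,v)$, such that $\mathbb E\,d_T(x,y)=O(\log n)\,d(x,y)$ for all $x,y$.

**Theorem 3.4 ([8]).** For every $K\subseteq V$, there is a tree $T$ on $K$ with the following property. For each edge $uv$ of $T$, some minimum $u$–$v$ cut of $G$ splits $K$ into the two components of $T-uv$.

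Throughout, $c_1=2$ and $c_r=6c_{r-1}+7$. Thus $c_r=\frac{17}5\,6^{r-1}-\frac75<6^r$.

## 4 $G$ is an Edge

The following is our main result.

**Theorem 4.1.** In Model 2.1, let $G$ be a single link. For every query and every assignment, there is a deterministic protocol with $2\tau Nw$ bits. If $N\ge2^rk^{c_r}$, then every randomized protocol needs $\Omega(\tau N/2^r)$ bits. Over $\mathbb D=\mathbb F_{2^b}$, it needs $\Omega(\tau Nb/2^r)$ bits.

We prove the upper bound first and then the lower bound. Both are stated for general networks, for use in Section 5.

### 4.1 Upper Bound

**Definition 4.2.** A *plan* places every object at a node of $G$, respecting the pins. For each face $X$, it also chooses a subtree $T_X$ of $G$ that contains the locations of the net of $X$. The *load* of a link is the number of trees $T_X$ that use it.

**Lemma 4.3.** Every plan gives a deterministic protocol that consists of a fixed sequence of messages. Each message has $N$ words and crosses one link. The number of messages on a link is twice its load.

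*Proof.* The protocol has two phases.

*Lists.* For each face $X$, all nodes of $T_X$ will learn a list $L_X$ of $N$ tuples on $X$, padded if necessary. The list will contain $x_X$ whenever $\prod_ef_e(x_e)\ne0$. We process the faces from larger to smaller.

If $X$ is the variable set of a relation, its player lists the support of that relation. Otherwise, $X$ is properly contained in a hyperedge $e$. The path in $\mathcal T$ from $X$ to the face $e$ starts with $X$, an atom $A$, and a face $Y$. Lemma 3.1(a) gives $Y\supsetneq X$. The location of $A$ lies in both $T_X$ and $T_Y$, and this node projects $L_Y$ onto $X$. In either case, $L_X$ is then broadcast along $T_X$.

*Values.* Going up $\mathcal T$, define
$$g_X=\mathbf 1_{L_X}\cdot\prod_{e\text{ child of }X}f_e\cdot\prod_{A_i\text{ child of }X}\mu_i,\qquad \mu_i=\sum_{x_{A_i\setminus\partial_i}}\ \prod_{X\text{ child of }A_i}g_X .$$
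The location of $A_i$ computes $\mu_i$. Each factor of $g_X$ is then known at a node of $T_X$, which evaluates it on $L_X$. These vectors are multiplied coordinatewise along $T_X$, toward the location of the parent of $X$. This uses one message per link of $T_X$.

Finally, $o$ outputs $\sum_{x_{A_0\setminus\mathcal F}}\prod_{X\text{ child of }A_0}g_X$.

The indicators $\mathbf 1_{L_X}$ change no term of $\phi$. By Lemma 3.1(a), the variables of $A_i\setminus\partial_i$ occur only in the subtree of $A_i$. Also $\mathcal F\subseteq A_0$. Distributivity now shows that the output is $\phi$. ∎

For two players, place a minimizing set $J$ at Alice and all other objects at Bob. The load is $\tau$, which proves the upper bound of Theorem 4.1.

### 4.2 Lower Bound

#### 4.2.1 Paths that avoid cliques

**Lemma 4.4.** Let $s\ne t$ be vertices of a connected undirected graph $\Gamma$. There is a list of $c_r$ paths from $s$ to $t$ with the following property. If $X\subseteq V(\Gamma)\setminus\{s,t\}$ is a clique of size at most $r$ that does not separate $s$ from $t$, then some listed path avoids $X$.

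The clique hypothesis is needed. In a chain of $\ell$ four-cycles, glued at opposite vertices, avoiding all non-separating pairs takes at least $\log_2\ell$ paths.

*Proof.* Paths may be repeated in the list. If $s$ and $t$ are adjacent, their edge suffices, so assume that they are not. We use induction on $r$.

For $r=1$, give capacity two to each vertex that separates $s$ from $t$, and capacity one to every other inner vertex. Each separator has capacity at least two. By Menger's theorem, there are two paths that share no non-separating inner vertex.

Let $r\ge2$. Put a shortest path $P=v_0v_1\cdots v_\ell$ from $s$ to $t$ on the list. For $0<j<\ell$, let $B_j$ consist of $v_j$ and its neighbours other than $s$ and $t$. Each $B_j$ is connected. If $X$ misses $P$, we are done. Otherwise, $v_j\in X$ for some $j$, and then $X\subseteq B_j$.

Fix a residue $\rho$ modulo 3. We list $2+2c_{r-1}$ paths that handle all $j\equiv\rho$. This gives $1+3(2+2c_{r-1})=c_r$ paths in total.

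*Sets $B_j$ that do not separate.* Since $P$ is shortest, the sets $B_j$ with $j\equiv\rho$ are disjoint. Contract each of them to a vertex, obtaining $\Gamma_\rho$. Apply the case $r=1$ to $\Gamma_\rho$, and lift the two paths to $\Gamma$ inside their preimages. If $B_j$ does not separate $s$ from $t$, one of these paths avoids $B_j$, and hence $X$.

*Sets $B_j$ that separate.* Suppose that there are $q\ge1$ such sets with $j\equiv\rho$. Name them $C_1,\dots,C_q$ in the order in which a fixed $s$–$t$ path of $\Gamma_\rho$ visits them. Let $d_a$ be the centre $v_j$ of $C_a$. Put $C_{-1}=C_0=\{s\}$ and $C_{q+1}=C_{q+2}=\{t\}$. Then
$$C_a\text{ separates }C_b\text{ from }C_{b'}\quad\text{whenever }0\le b<a<b'\le q+1. \tag{1}$$
Indeed, a path violating (1) could be combined with the two ends of the fixed path to connect $s$ to $t$ without meeting $C_a$.

For $1\le a\le q$, let $Q_{a,1},\dots,Q_{a,c_{r-1}}$ be the list given by induction in the component of $s$ in $\Gamma-d_a$. If that component does not contain $t$, use copies of $P$. Use copies of $P$ for $a=0$ and $a=q+1$ as well.

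Each $Q_{a,h}$ meets all the sets $C_b$. So it has a subpath $Q'_{a,h}$ from $C_{a-1}$ to $C_{a+1}$ with no inner vertex in either set. This subpath misses every $C_b$ with $1\le b\le q$ and $|b-a|\ge2$. For if it met $C_b$ with $b\le a-2$, its remainder would join $C_b$ to $C_{a+1}$ while avoiding $C_{a-1}$, contradicting (1). The case $b\ge a+2$ is symmetric.

For each parity $\epsilon\in\{0,1\}$ and each $h\in[c_{r-1}]$, consider the vertex set
$$M_{\epsilon,h}=\bigcup_{\substack{0\le a\le q+1\\ a\equiv\epsilon\ (\mathrm{mod}\ 2)}}\big(C_{a-1}\cup Q'_{a,h}\cup C_{a+1}\big).$$
It is connected and contains $s$ and $t$. List one $s$–$t$ path inside it.

Suppose now that $d_b\in X\subseteq C_b$. The clique $X\setminus\{d_b\}$ has at most $r-1$ vertices, and it does not separate $s$ from $t$ in $\Gamma-d_b$. So some $Q_{b,h}$ avoids $X$. For $\epsilon\equiv b$, the set $M_{\epsilon,h}$ meets $C_b$ only within $Q'_{b,h}$. The path listed for $(\epsilon,h)$ therefore avoids $X$. ∎

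#### 4.2.2 Embedding an inner product

**Lemma 4.5.** Let $N\ge2^rk^{c_r}$ and $o\notin S\subseteq V$. Consider a protocol that answers $m$ instances of the query, all correctly with probability at least $2/3$. It exchanges $\Omega(m\,\tau(S)N/2^r)$ bits between $S$ and $V\setminus S$. Over $\mathbb F_{2^b}$, the bound is $b$ times larger.

*Proof.* Write $\tau=\tau(S)$ and $c=c_r$, and assume $\tau\ge1$. Alice simulates $S$, and Bob simulates the other nodes.

*Step 1: paths in $\mathcal T$.* The number $\tau$ is the least number of faces whose removal from $\mathcal T$ separates the objects pinned in $S$ from the other pinned objects. By Menger's theorem, there are paths $P_1,\dots,P_\tau$ between these two sets of objects, no two of which share a face.

The path $P_i$ starts at a relation $e_i$ of Alice. It ends at a relation of Bob or at $A_0$. By truncating it, we may assume that $A_0$ is not an inner node. Let $Y_i$ be the variable set of the final relation, or $U$ if $P_i$ ends at $A_0$.

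Call a hyperedge $e$ *heavy for $i$* if it contains a face on $P_i$, and *light for $i$* otherwise. Each hyperedge is heavy for at most $2^r-1$ indices.

If $e$ is light for $i$, then $\mathcal H-e$ has a path from $e_i$ to $Y_i$. To see this, let $X_1=e_i,X_2,\dots,X_\ell$ be the faces on $P_i$, and choose $u_j\in X_j\setminus e$. Consecutive faces lie in a common atom other than $A_0$. So Lemma 3.1(b) joins $u_j$ to $u_{j+1}$ in $\mathcal H-e$. If $P_i$ ends at a relation, then $u_\ell\in Y_i$. Otherwise $u_\ell\in A_0$, and Lemma 3.1(c) joins it to $U$.

*Step 2: paths in $\mathcal H$.* Add a vertex $s$ adjacent to the variables of $e_i$, and a vertex $t$ adjacent to those of $Y_i$. Apply Lemma 4.4, and remove $s$ and $t$ from the resulting paths. We obtain paths $Q_{i,1},\dots,Q_{i,c}$ in $\mathcal H$ such that

- each $Q_{i,j}$ meets both $e_i$ and $Y_i$;
- each hyperedge that is light for $i$ misses some $Q_{i,j}$.

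*Step 3: the supports.* Let
$$Z=[\tau]^{c-1}\times\big[\lfloor N/(2^r\tau^{c-1})\rfloor\big].$$
Since $\tau\le k$, each of the $c$ factors has at least $\tau$ elements. Moreover, $N/2^{r+1}\le|Z|\le N/2^r$.

For $i\in[\tau]$ and $z\in Z$, define an assignment of values to the variables by
$$\sigma_{i,z}(v)=\big(i,\ (z_j)_{j\,:\,v\in Q_{i,j}}\big).$$
Let $R_e$ be the set of restrictions to $e$ of all the $\sigma_{i,z}$.

An index for which $e$ is heavy contributes at most $|Z|$ tuples to $R_e$. An index for which $e$ is light contributes at most $|Z|/\tau$, since one coordinate of $z$ is invisible on $e$. Hence
$$|R_e|\le(2^r-1)|Z|+\tau\cdot|Z|/\tau\le N.$$
In particular, each variable takes at most $N$ values, which we rename as elements of its domain.

The join of the $R_e$ consists exactly of the assignments $\sigma_{i,z}$. Indeed, in any tuple of the join, adjacent variables have the same index. So all variables have one index $i$, because $\mathcal H$ is connected. Consecutive variables of $Q_{i,j}$ agree on coordinate $j$, so all variables of $Q_{i,j}$ agree on it. These common values define $z$.

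Finally, the restriction of $\sigma_{i,z}$ to $e_i$ determines $(i,z)$, since every $Q_{i,j}$ meets $e_i$. The same holds for its restriction to $Y_i$.

*Step 4: the values.* Give Alice a vector $\alpha$ and Bob a vector $\beta$, both in $\mathbb D^{[\tau]\times Z}$. Start with $f_e=\mathbf 1_{R_e}$ for every $e$, and make the following changes.

- Alice sets the value of $\sigma_{i,z}|_{e_i}$ in $f_{e_i}$ to $\alpha_{i,z}$.
- If $P_i$ ends at a relation, Bob sets the value of $\sigma_{i,z}|_{Y_i}$ in that relation to $\beta_{i,z}$.
- If $P_i$ ends at $A_0$ and $\mathcal F=\emptyset$, Bob does the same in his relation $e_o$.

Different pairs $(i,z)$ change different entries. In the last two cases, the product $\prod_ef_e$ at $\sigma_{i,z}$ is $\alpha_{i,z}\beta_{i,z}$. In the remaining case, $P_i$ ends at $A_0$ and $\mathcal F\neq\emptyset$, and the product is $\alpha_{i,z}$.

If $\mathcal F=\emptyset$, the output is therefore $\langle\alpha,\beta\rangle=\sum_{i,z}\alpha_{i,z}\beta_{i,z}$.

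If $\mathcal F\ne\emptyset$, each output tuple displays its index $i$. When $P_i$ ends at a relation, Bob adds the outputs with index $i$ and obtains $\sum_z\alpha_{i,z}\beta_{i,z}$. When $P_i$ ends at $A_0$, we have $Y_i=\mathcal F$, so $\phi(\sigma_{i,z}|_{\mathcal F})=\alpha_{i,z}$. Bob then forms the same sum himself. Again he learns $\langle\alpha,\beta\rangle$.

From $m$ instances, Bob learns an inner product of length $m\tau|Z|$ over $\mathbb D$. On $0/1$ vectors with at most one common 1, this decides disjointness in any semiring with $0\ne1$. Theorem 3.2 gives the first bound.

Over $\mathbb F_{2^b}$, write Alice's entries in a basis over $\mathbb F_2$, and Bob's in the trace-dual basis. The trace of the inner product is then an inner product over $\mathbb F_2$ of length $bm\tau|Z|$. Theorem 3.2 gives the second bound. ∎

Taking $m=1$ completes the proof of Theorem 4.1.

### 4.3 $N$ Must Be Polynomially Large

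The exponent $c_r$ in Theorem 4.1 cannot be replaced by any number smaller than $r$.

**Proposition 4.6.** Fix $r\ge2$. For arbitrarily large $k$, there is a two-player BCQ of arity $r$ with $\tau\ge k/3$ that can be solved with $O(rNw+N^{1+1/r})$ bits. For $D=N=\lceil k^{r-\varepsilon}\rceil$ with fixed $0<\varepsilon<r$, this is $o(\tau N)$.

*Proof.* Take a set $I$ of $r+1$ variables, and give Bob one relation on each of its $r$-subsets. Add $2\ell$ variables, each joined to every variable of $I$ by a binary relation. Alice holds the relations at $\ell$ of the new variables, and Bob holds the rest. Thus $k=(r+1)(2\ell+1)$.

Removing any face leaves a variable of $I$, which is adjacent to all other variables. So no face disconnects $\mathcal H$. As in Example 2.7, $\tau=(r+1)\ell\ge k/3$.

Bob sends his $r+1$ relations inside $I$. By the Loomis–Whitney inequality [14], their join has at most $N^{1+1/r}$ tuples. For each tuple, Alice sends one bit saying whether it extends to her variables. Bob can now answer the query. ∎

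## 5 General $G$

**Theorem 5.1 (Traffic on every link).** In Model 2.1, assume $N\ge2^rk^{c_r}$.

- (a) Let $G$ be a tree. For a link $g$, let $S_g$ be the side not containing $o$. One plan has traffic $2\tau(S_g)Nw$ on every link $g$, and every protocol has traffic $\Omega(\tau(S_g)N/2^r)$ on $g$.
- (b) Let $G$ be arbitrary, and let a protocol have traffic $y(g)$ on each link $g$. Then some distribution over plans has expected traffic $O(2^rw\log n)\cdot y(g)$ on every link $g$.

**Theorem 5.2 (Rounds).** In Model 2.1, let $\mathcal R_m$ be the least number of rounds needed to answer $m$ instances of the query under the given assignment.

- (a) If $N\ge2^rk^{c_r}$, then $\mathcal R_m=\Omega(m\,\Phi N/(2^rw))$ for every $m\ge1$.
- (b) If $N\ge n^2$, then $\mathcal R_1=O(p\,\Phi N)$.
- (c) $\limsup_{m\to\infty}\mathcal R_m/m=O(\Phi N\log n)$.

### 5.1 Upper Bound

We first show that, on a tree, the minimum cuts for all links are compatible with one another.

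**Lemma 5.3.** Let $T$ be any tree whose node set contains $K$, rooted at $o$. For $v\neq o$, let $S_v$ be the node set of the subtree of $v$. There is a plan on $T$ in which the link above $v$ has load $\tau(S_v)$, for every $v\ne o$.

*Proof.* The hypergraph cut function $\kappa$ is submodular and invariant under complementation. Hence $\kappa(J)+\kappa(J')$ is at least each of
$$\kappa(J\cap J')+\kappa(J\cup J')\qquad\text{and}\qquad\kappa(J\setminus J')+\kappa(J'\setminus J).$$
Let $J_v$ be a minimizer for $S_v$ with as few objects as possible.

If $S_u\subseteq S_v$, then $J_u\cap J_v$ is feasible for $S_u$, and $J_u\cup J_v$ is feasible for $S_v$. So $J_u\cap J_v$ is a minimizer for $S_u$, and $J_u\subseteq J_v$.

If $S_u\cap S_v=\emptyset$, then $J_u\setminus J_v$ is feasible for $S_u$, and $J_v\setminus J_u$ is feasible for $S_v$. So $J_u\setminus J_v$ is a minimizer for $S_u$, and $J_u\cap J_v=\emptyset$.

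Thus, for each object, the nodes $v$ such that $J_v$ contains it form a downward path starting just below $o$. Place the object at the end of this path, or at $o$ if the path is empty. This respects the pins, and the objects placed in $S_v$ are exactly those of $J_v$.

Let each $T_X$ be the smallest subtree spanning the net of $X$. The load above $v$ is then $\kappa(J_v)=\tau(S_v)$. ∎

**Lemma 5.4.** Let $x:E\to\mathbb R_{\ge0}$ satisfy $\sum_{g\in\delta(S)}x(g)\ge\tau(S)$ for all $S\subseteq V\setminus\{o\}$. Then some distribution over plans on $G$ has expected load at most $\theta x(g)$ on every link $g$, where $\theta=O(\log n)$.

*Proof.* Let $\theta$ be the factor in Theorem 3.3, and suppose that no such distribution exists. By convex separation, there are lengths $\ell(g)\ge0$ such that every plan satisfies
$$\sum_g\ell(g)\,\mathrm{load}(g)>\theta\sum_g\ell(g)x(g). \tag{2}$$
There are finitely many plans, so we may perturb $\ell$ to be positive.

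Let $d$ be the shortest-path metric of $\ell$, and draw $T$ from Theorem 3.3. Take the plan of Lemma 5.3 on $T$. Replace each edge of $T$ by a shortest path in $G$, and prune the image of each $T_X$ to a tree. For this plan, the left side of (2) is at most
$$\sum_{v\ne o}d(v,\mathrm{parent}(v))\,\tau(S_v)\ \le\ \sum_{v\ne o}d(v,\mathrm{parent}(v))\sum_{g\in\delta(S_v)}x(g)\ =\ \sum_{g=uu'\in E}x(g)\,d_T(u,u').$$
The expectation of the last sum is at most $\theta\sum_g\ell(g)x(g)$. This contradicts (2). ∎

### 5.2 Proofs of the Theorems

*Proof of Theorem 5.1.* Part (a) follows from Lemmas 5.3, 4.3 and 4.5.

For (b), Lemma 4.5 shows that $x(g)=C2^ry(g)/N$ satisfies the hypothesis of Lemma 5.4, for an absolute constant $C$. By Lemma 4.3, the traffic of a plan is $2Nw$ times its load. ∎

*Proof of Theorem 5.2.* (a) In one round, $O(w|\delta(S)|)$ bits cross the cut $S$. Apply Lemma 4.5 to the cut that attains $\Phi$.

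(b) Let $T$ be the tree of Theorem 3.4, rooted at $o$. For $v\ne o$, let $\lambda_v$ be the edge connectivity in $G$ between $v$ and its parent. Put
$$\Psi=\sum_{v\in K\setminus\{o\}}\tau(S_v)/\lambda_v .$$
Each term equals $\tau(S)/|\delta(S)|$ for a cut $S$ of $G$. So $\Psi\le(p-1)\Phi$.

Run the plan of Lemma 5.3 on $T$, one message at a time. Route each message between $v$ and its parent along $\lambda_v$ edge-disjoint paths of $G$. This takes at most $\lceil N/\lambda_v\rceil+n$ rounds. Since $\lambda_v<n$ and $N\ge n^2$, that is $O(N/\lambda_v)$. The total is $O(\Psi N)$.

(c) Apply Lemma 5.4 with $x\equiv\Phi$. Let plan $j$ have probability $q_j$, and let $L$ bound the number of messages in any plan. Divide the instances into $B=\lceil\sqrt m\rceil$ batches, adding dummy instances as needed. In each batch, $\lceil q_jm/B\rceil$ instances use plan $j$.

In phase $h$, batch $a$ sends the $(h-a)$th message of each of its instances, where that message exists. In one phase, each position of each plan is handled by at most one batch. So link $g$ carries at most
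$$2N\sum_j\lceil q_jm/B\rceil\,\mathrm{load}_j(g)\le2\theta\Phi Nm/B+O(1)$$
words, where the $O(1)$ term is independent of $m$. There are at most $B+L$ phases. They take $(2\theta\Phi N+o(1))m$ rounds in total. ∎

### 5.3 Optimal Assignments

Without a storage constraint, one would put every relation at $o$. We therefore prescribe how many relations each player stores.

**Corollary 5.5.** Fix $p$ and $r$, and assume $N\ge\max(n^2,2^rk^{c_r})$. Suppose we are given $\mathcal H$, $\mathcal F$, $G$, $K$, $o$, and positive integers $(k_u)_{u\in K}$ that sum to $k$. In polynomial time, we can find an assignment with $k_u$ relations at each $u$, together with a protocol for it. The protocol uses at most $O(2^rpw)$ times as many rounds as the best protocol for the best such assignment.

*Proof.* The tree $T$ of Theorem 3.4 does not depend on the assignment. By the proof of Theorem 5.2, each assignment needs $\Omega(\Psi N/(2^rpw))$ rounds and has a protocol with $O(\Psi N)$ rounds. It remains to minimize $\Psi$. If $\mathcal F=\emptyset$, we try each choice of $e_o$ and pin it at $o$. This fixes $\mathcal T$.

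Give the link above $v$ in $T$ the weight $1/\lambda_v$. By Lemma 5.3, $\Psi$ is the minimum, over placements of the atoms, of the total weight of the subtrees spanning the nets.

We minimize this weight over the placements of atoms and relations together, by dynamic programming on $\mathcal T$. The state of an object is its location. The state of a face is a subset of $K$ that must contain the locations of its net, and the face pays the weight of the subtree spanning this subset. Each state also records how many relations in the current subtree of $\mathcal T$ go to each player. Children are merged one at a time. There are at most $2^p(k+1)^p$ states per node. ∎

## 6 Related Work

**Distributed Query Evaluation.** The closest work is [13], discussed in Section 1.1. We take from it the model, the cycle gadget, and the idea of attaching each part of a decomposition as high as possible. Simulating a network across a cut, and combining cuts through metric embeddings, follow [4, 5]. Hu and Koutris [11] give an optimal algorithm for one binary join under an arbitrary distribution of tuples on symmetric tree networks. Our relations are not split among nodes, but our queries may have many relations and cycles.

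**Decompositions.** Construction 2.4 is a rooted variant of decomposition by clique separators [20] and of hinge decomposition [10]. Lemma 4.3 combines semijoins [3, 21] with variable elimination [1]. What we add is the converse: these classical operations are nearly optimal among all protocols, for each assignment. Representing a coordinate by a connected set of variables is familiar from Marx's hypergraph embeddings [15]. We do not know of an earlier form of Lemma 4.4.

**Placement and Throughput.** The uncrossing in Lemma 5.3 is the cut approach to facility location of Picard and Ratliff [16]. Lemma 5.4 uses the duality between stretch and congestion found in Räcke's work [17]. Cut bounds for in-network function computation appear in [2], and packings of computation trees appear in [19].

## 7 Future Work

- For a single instance, the gap in Theorem 5.2 includes the number $p$ of players. We do not determine the round complexity when $p$ is large.
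- For smaller $N$, bounds on join size enter, as Proposition 4.6 shows. The smallest valid exponent in Theorem 4.1 lies between $r$ and $6^r$. Can Lemma 4.4 be proved with $\mathrm{poly}(r)$ paths?
- Unbounded arity, mixed aggregates, and relations split among several nodes all lie outside our near-tight bounds.

## References

1. M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016.
2. R. Appuswamy, M. Franceschetti, N. Karamchandani, K. Zeger. Network coding for computing: Cut-set bounds. IEEE Trans. Inf. Theory, 2011.
3. P. A. Bernstein, D.-M. W. Chiu. Using semi-joins to solve relational queries. J. ACM, 1981.
4. A. Chattopadhyay, M. Langberg, S. Li, A. Rudra. Tight network topology dependent bounds on rounds of communication. SODA 2017.
5. A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS 2014.
6. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
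7. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.
8. R. E. Gomory, T. C. Hu. Multi-terminal network flows. J. SIAM, 1961.
9. A. Gupta. Steiner points in tree metrics don't (really) help. SODA 2001.
10. M. Gyssens, P. G. Jeavons, D. A. Cohen. Decomposing constraint satisfaction problems using database techniques. Artificial Intelligence, 1994.
11. X. Hu, P. Koutris. Topology-aware parallel joins. Proc. ACM Manag. Data 2(2), 2024.
12. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
13. M. Langberg, S. Li, S. V. Mani Jayaraman, A. Rudra. Topology dependent bounds for FAQs. PODS 2019; arXiv:2003.05575.
14. L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. Bull. AMS, 1949.
15. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. J. ACM, 2013.
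16. J.-C. Picard, H. D. Ratliff. A cut approach to the rectilinear distance facility location problem. Operations Research, 1978.
17. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
18. A. A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
19. V. Shah, B. K. Dey, D. Manjunath. Network flows for function computation. IEEE J. Sel. Areas Commun., 2013.
20. R. E. Tarjan. Decomposition by clique separators. Discrete Math., 1985.
21. M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
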